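# Existence and Stability of Efficient Solutions for Symmetric Vector Quasi-Equilibrium Problems under Regular Better-Reply Security

Claude

*Autonomous unpublished manuscript*

We prove that a symmetric vector quasi-equilibrium problem with finitely many bounded quasiconvex criteria has an efficient solution, and not only a weakly efficient one, if it satisfies a Pareto form of better-reply security in which the secured values are regular. The strategy sets are compact convex subsets of locally convex spaces. The constraint maps may be, for instance, any closed maps with nonempty convex values. No semicontinuity of the payoffs and no quasiconvexity of weighted sums is required. Regularity is automatic for convex criteria and for a class of fractional criteria, but cannot be omitted in general. The set of efficient solutions is also stable under uniform perturbations of the payoffs that preserve the hypotheses.

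## 1. Introduction

The symmetric vector quasi-equilibrium problem, abbreviated (SVQEP), is a two-person game with vector payoffs and coupled constraints. It belongs to the family of equilibrium problems that grew out of the work of Blum and Oettli [1]. Fu [2] formulated it and solved it for continuous, properly quasiconvex payoffs. Farajzadeh [3] treated demicontinuous, naturally quasiconvex payoffs, Gong [4] studied a strong version, and Zhang et al. [5] studied well-posedness by nonlinear scalarization. Wang, Zhang, and Fang [6, Theorem 4] admitted discontinuities. Their payoffs are properly quasiconvex and lower semicontinuous with respect to the cone, have compact images of the constraint sets, and admit recovery sequences. The solutions obtained in [2, 3, 6] are weakly efficient, so a player may still be able to improve one criterion at no cost in the others.

For scalar games, much wider classes of discontinuities are allowed by the better-reply security of Reny [7] and its extensions [8–10], including extensions to nonordered preferences [11, 12]. Scalarization carries such theorems over to weakly efficient solutions. Efficient solutions are harder to reach, because Pareto domination is not an open relation. For example, the conditions of [10, 12] provide profitable deviations at all feasible points near a nonequilibrium. They therefore force the equilibrium set to be closed, whereas the set of efficient solutions need not be closed. The usual route to efficient solutions, going back to Shapley [13], is to solve a game of weighted sums with positive weights; see [14–16]. That route needs a convexity assumption on the sums, and sums of quasiconvex functions, even of linear fractional ones, need not be quasiconvex.

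In this paper we prove a theorem of Reny's type for efficient solutions without forming weighted sums. It concerns finitely many bounded quasiconvex criteria on compact convex sets, under a mild hypothesis on the constraints. Its main assumption is that, at every feasible nonsolution and for every limit of the payoffs there, some player can secure a *regular* value that Pareto dominates that player's limit payoff (Theorem 8). Regularity means that criteria which can be improved at all can be improved at an arbitrarily small cost in the remaining ones. The theorem has the following consequences.

- For convex criteria, and for fractional criteria with uniformly comparable denominators, regularity is automatic. Reny's theorem then holds with "better" understood in the Pareto sense (Corollary 10).
- For quasiconvex criteria that are semistrictly quasiconvex and upper semicontinuous along segments in the player's own variable, vector forms of payoff security and weak reciprocal semicontinuity suffice (Corollary 11).
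- The theorem of Wang, Zhang, and Fang, with its hypotheses read as they are used in its proof, holds for cone-quasiconvex payoffs and without compactness of the images (Corollary 12 and Remark 13).

With a single criterion these results are of a known type. The contribution is the case of two or more criteria, which to our knowledge is new. Secured payoffs and payoff limits come from [7], and securing by set-valued maps comes from [9]. Semistrict quasiconvexity is a familiar hypothesis in the study of efficient sets; see Benoist [17]. The additional idea here is to record which sets of criteria can be securely improved together, and to let this information drive an auxiliary vector of payoff levels in a fixed point argument.

Section 2 collects definitions and tests for regularity. Section 3 contains the existence results and examples. Section 4 treats perturbations of the payoffs.

## 2. Preliminaries

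Throughout, $C$ and $D$ are nonempty compact convex subsets of real locally convex Hausdorff spaces. The space $Z\neq\{0\}$ is a real Hausdorff topological vector space, ordered by a closed convex pointed cone $P$, and $k_0\in\operatorname{int}P$. Put $W=C\times D$. The data of the problem are maps $S:W\to2^C$, $T:W\to2^D$, and $f,g:W\to Z$. The *feasible set* is
$$\Omega=\{w=(x,y)\in W: x\in S(w),\ y\in T(w)\}.$$
A point $\bar w=(\bar x,\bar y)\in\Omega$ is a *solution* of (SVQEP) if
$$
\begin{aligned}
f(x,\bar y)-f(\bar w)&\notin-\operatorname{int}P &&\text{for all }x\in S(\bar w),\\
g(\bar x,y)-g(\bar w)&\notin-\operatorname{int}P &&\text{for all }y\in T(\bar w).
\end{aligned}\tag{1}
$$
It is an *efficient solution* if these relations hold with $P\setminus\{0\}$ in place of $\operatorname{int}P$.

For points $u_0,u_1$ of a convex set, write $u_t=(1-t)u_0+tu_1$.

*Definition 1* (see [6, 18]). A map $h$ from a convex set into $Z$ is

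- (i) *$P$-quasiconvex* if $\{u:h(u)\in z-P\}$ is convex for every $z\in Z$;
- (ii) *naturally $P$-quasiconvex* if, for all $u_0,u_1$ and $t\in[0,1]$, some $\mu\in[0,1]$ satisfies $h(u_t)\in(1-\mu)h(u_0)+\mu h(u_1)-P$;
- (iii) *properly $P$-quasiconvex* if $\mu$ in (ii) can always be taken in $\{0,1\}$.

*Definition 2.* A real function $h$ on a convex set is

- (i) *semistrictly quasiconvex* if $h(u_1)<h(u_0)$ implies $h(u_t)<h(u_0)$ for $0<t<1$;
- (ii) *upper semicontinuous along segments* if $\limsup_{t\downarrow0}h(u_t)\le h(u_0)$ for all $u_0,u_1$;
- (iii) *$\kappa$-convex*, where $\kappa\ge1$, if for all $u_0,u_1$ and $t\in[0,1]$,
$$h(u_t)\le h(u_0)+t\,\psi_\kappa\big(h(u_1)-h(u_0)\big),\qquad \psi_\kappa(s)=\max\{\kappa s,\ s/\kappa\}.\tag{2}$$

*Remark 3.* In Definition 1, (iii) implies (ii), and (ii) implies (i). A $\kappa$-convex function is quasiconvex, as one sees by labelling the endpoints so that $h(u_1)\le h(u_0)$. Convex functions are $\kappa$-convex for every $\kappa\ge1$.

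Consider a ratio $h=p/d$, where $d>0$ and $\sup d\le\kappa\inf d$. Suppose either that $p$ is convex and $d$ is affine, or that $p\ge0$ is convex and $d$ is concave. Then
$$h(u_t)\le\frac{(1-t)p(u_0)+tp(u_1)}{(1-t)d(u_0)+td(u_1)}=h(u_0)+\frac{t\,d(u_1)}{(1-t)d(u_0)+td(u_1)}\big(h(u_1)-h(u_0)\big),$$
so $h$ is $\kappa$-convex.

For vectors $a,b$ in a Euclidean space, $a\le b$ and $a<b$ are understood componentwise. We write $a\prec b$ if $a\le b$ and $a\ne b$. The vector with all entries $1$ is denoted by $e$.

A *system of criteria* is a map $\xi:Z\to\mathbb R^m$ for which $\xi\circ f$ and $\xi\circ g$ are bounded. Fix such a map. Put $C_1=C$, $C_2=D$, $S_1=S$, and $S_2=T$. For $w=(w_1,w_2)=(x,y)$, set
$$F_1(u,w)=\xi(f(u,y)),\qquad F_2(u,w)=\xi(g(x,u)),\qquad F(w)=\big(F_1(w_1,w),F_2(w_2,w)\big).$$
The components of $F_i$ are denoted by $F_{ij}$. A point $w\in\Omega$ is a *$\xi$-solution* if there are no $i$ and $u\in S_i(w)$ with $F_i(u,w)\prec F_i(w_i,w)$.

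If $\xi(z)\prec\xi(z')$ whenever $z'-z\in P\setminus\{0\}$, then every $\xi$-solution is an efficient solution. If this holds whenever $z'-z\in\operatorname{int}P$, then every $\xi$-solution is a solution. The main case is $Z=\mathbb R^m$ and $P=\mathbb R^m_+$, with bounded payoffs and $\xi$ the identity. In that case the $\xi$-solutions are exactly the efficient solutions.

*Definition 4.* Let $w\in W$ and $i\in\{1,2\}$.

- (i) A *local selection* of $S_i$ at $w$ is a map $\varphi:U\to2^{C_i}$, defined on an open neighborhood $U$ of $w$ in $W$, that has nonempty convex values $\varphi(w')\subset S_i(w')$ and a graph closed in $U\times C_i$. It *guarantees* $a\in\mathbb R^m$ if
$$F_i(u,w')\le a\quad\text{for all }w'\in U,\ u\in\varphi(w').$$
- (ii) A vector $a$ is a *secure value* if, for every $\varepsilon>0$, some local selection of $S_i$ at $w$ guarantees $a+\varepsilon e$. The set of secure values is denoted by $\Sigma_i(w)$.
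- (iii) A value $a\in\Sigma_i(w)$ is *regular* if, for all $b\in\Sigma_i(w)$ and $\varepsilon>0$, there is $c\in\Sigma_i(w)$ such that
$$c<a+\varepsilon e,\qquad c_j<a_j\ \text{ whenever }\ b_j<a_j.\tag{3}$$
- (iv) A vector $\gamma=(\gamma_1,\gamma_2)\in\mathbb R^m\times\mathbb R^m$ is a *limit value* at $w$ if $(w,\gamma)$ lies in the closure of $\{(w',F(w')):w'\in\Omega\}$.

**Lemma 5** (Fan [19], Glicksberg [20]). *Let $Q$ be a nonempty compact convex subset of a locally convex Hausdorff space. Every map $Q\to2^Q$ with closed graph and nonempty convex values has a fixed point.*

**Lemma 6.** *Let $\pi_1,\dots,\pi_n$ be continuous nonnegative functions with sum $1$ on a topological space $Q$. For each $s$, let $V_s\supset\{\pi_s>0\}$ be open, and let $\varphi_s:V_s\to2^{C_i}$ have nonempty convex values and a graph closed in $V_s\times C_i$. Then*
$$\Phi(q)=\sum_{s:\,\pi_s(q)>0}\pi_s(q)\varphi_s(q)$$
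*defines a map $Q\to2^{C_i}$ with nonempty convex values and closed graph.*

*Proof.* Only the closedness needs proof. Let $q_\nu\to q$ and $u_\nu\to u$, with $u_\nu\in\Phi(q_\nu)$. Write $u_\nu=\sum_s\pi_s(q_\nu)u_{s\nu}$, where $u_{s\nu}\in C_i$, and $u_{s\nu}\in\varphi_s(q_\nu)$ whenever $\pi_s(q_\nu)>0$. Along a subnet, $u_{s\nu}\to u_s\in C_i$ for all $s$. Then $u=\sum_s\pi_s(q)u_s$. If $\pi_s(q)>0$, then eventually $\pi_s(q_\nu)>0$, and hence $u_s\in\varphi_s(q)$. $\square$

**Lemma 7.** *Let $S_i$ have convex values, and let $a\in\Sigma_i(w)$. Then $a$ is regular in each of the following cases:*

- *(i) $m=1$;*
- *(ii) $a'<a$ for some $a'\in\Sigma_i(w)$;*
- *(iii) for a single $\kappa\geq 1$, all the functions $F_{ij}(\cdot,w')$, with $1\le j\le m$ and $w'\in W$, are $\kappa$-convex;*
- *(iv) $a\in F_i(S_i(w),w)\subset\Sigma_i(w)$, and each $F_{ij}(\cdot,w)$ is semistrictly quasiconvex and upper semicontinuous along segments on $S_i(w)$.*

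*Proof.* Let $b\in\Sigma_i(w)$ and $\varepsilon>0$. In case (i), take $c=\min\{a,b\}$. In case (ii), take $c=a'$.

In case (iii), let $0<t\le1/\kappa$ and put $c_j=a_j+t\psi_\kappa(b_j-a_j)$. Given $\eta>0$, choose local selections $\varphi_0,\varphi_1$ at $w$ that guarantee $a+\eta e$ and $b+\eta e$, respectively. By Lemma 6, $(1-t)\varphi_0+t\varphi_1$ is a local selection on the intersection of their domains. The function $(r,s)\mapsto r+t\psi_\kappa(s-r)$ is nondecreasing in both variables, because $t\kappa\le1$. Hence, by (2), this selection guarantees $c+\eta e$. Thus $c\in\Sigma_i(w)$, and (3) holds when $t$ is small.

In case (iv), write $a=F_i(u_0,w)$ with $u_0\in S_i(w)$. Since $b$ is secure, there is $u_1\in S_i(w)$ with $F_{ij}(u_1,w)<a_j$ for every $j$ such that $b_j<a_j$. For $0<t<1$, the vector $c=F_i(u_t,w)$ is secure. Semistrict quasiconvexity gives the second part of (3). Upper semicontinuity along segments gives the first part when $t$ is small. $\square$

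## 3. Existence Results for (SVQEP)

We keep the setting of Section 2. Condition (H3) below is what we call *regular better-reply security*.

**Theorem 8.** *Let $\xi$ be a system of criteria. Assume that*

- *(H1) $S$ and $T$ have convex values and admit local selections at every point of $W$, and $\Omega$ is closed;*
- *(H2) $F_{ij}(\cdot,w)$ is quasiconvex on $S_i(w)$ for all $i$, $j$, and $w\in W$;*
- *(H3) whenever $w\in\Omega$ is not a $\xi$-solution and $\gamma$ is a limit value at $w$, there are $i\in\{1,2\}$ and a regular value $a\in\Sigma_i(w)$ with $a\prec\gamma_i$.*

*Then (SVQEP) has a $\xi$-solution. In particular, it has an efficient solution if $\xi(z)\prec\xi(z')$ whenever $z'-z\in P\setminus\{0\}$.*

*Proof.* Let $I=\{1,2\}\times\{1,\dots,m\}$. We write elements of $\mathbb R^I$ as $\alpha=(\alpha_1,\alpha_2)=(\alpha_{ij})$. For $q=(w,\alpha)\in W\times\mathbb R^I$, let $N(q)$ be the family of all $J\subset I$ such that
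$$\text{for each }i\text{ there is }b\in\Sigma_i(w)\text{ with }b_j<\alpha_{ij}\text{ whenever }(i,j)\in J.\tag{4}$$
This family is closed under taking subsets. It contains $\emptyset$, because (H1) and boundedness make each $\Sigma_i(w)$ nonempty.

The inequalities in (4) are strict, so $b$ can be chosen to be guaranteed by a local selection at $w$. That selection is also a local selection at all nearby points. Since $I$ is finite, it follows that
$$N(q)\subset N(q')\quad\text{for all }q'\text{ in a neighborhood of }q.\tag{5}$$
Call $v\in I$ a *pivot* at $q$ if $J\cup\{v\}\in N(q)$ for every $J\in N(q)$.

Choose $R$ with $|F_{ij}|\le R-1$ for all $i,j$, and define
$$Q=W\times[-R,R]^I,\qquad K=\{(w,\alpha)\in Q:\gamma\le\alpha\text{ for some limit value }\gamma\text{ at }w\}.\tag{6}$$
The closure in Definition 4(iv) is compact, so $K$ is compact. Since $\Omega$ is closed, $K\subset\Omega\times\mathbb R^I$. Interiors below are taken in $Q$.

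Call a family $(E_v)_{v\in I}$ of closed subsets of $Q$ *admissible* if
$$\sigma(q):=\{v\in I:q\in E_v\}\in N(q)\quad\text{for all }q\in Q.\tag{7}$$
The family of empty sets is admissible. We prove three claims.

**(I)** *If $q=(w,\alpha)\in K$ and $w$ is not a $\xi$-solution, then there is a pivot at $q$.*

By (H3) and (6), there are $i$ and a regular $a\in\Sigma_i(w)$ with $a\prec\alpha_i$. Choose $k$ with $a_k<\alpha_{ik}$, and put
$$\varepsilon=\min\{\alpha_{ij}-a_j:\ a_j<\alpha_{ij}\}>0.$$
Let $J\in N(q)$. Take $b\in\Sigma_i(w)$ as in (4), and then $c\in\Sigma_i(w)$ as in (3).

Consider an index $j$ with $(i,j)\in J\cup\{(i,k)\}$. If $a_j<\alpha_{ij}$, then $c_j<a_j+\varepsilon\le\alpha_{ij}$. Otherwise $a_j=\alpha_{ij}$, so $j\ne k$ and $(i,j)\in J$. Then $b_j<a_j$, and hence $c_j<a_j=\alpha_{ij}$. The requirement in (4) for the other player is unchanged. Thus $J\cup\{(i,k)\}\in N(q)$, and $(i,k)$ is a pivot.

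**(II)** *Let $H\subset Q$ be closed, and suppose that there is a pivot at each point of $H$. Then the sets of any admissible family can be enlarged so that the family remains admissible and their interiors cover $H$.*

We use induction on the number of distinct families $N(q)$ with $q\in H$. This number is finite, and if it is zero there is nothing to prove.

Otherwise, let $N_0$ be one of these families that is minimal under inclusion. The set
$$H_0=\{q\in H:N(q)=N_0\}=\{q\in H:N(q)\subset N_0\}$$
is closed by (5). Being a pivot at $q$ depends only on $N(q)$, so the points of $H_0$ have a common pivot $v$. By (7), $H_0$ is contained in
$$V=\{q\in Q:\sigma(q)\cup\{v\}\in N(q)\}.$$
The set $V$ is open. Indeed, for $q'$ near $q$ we have $\sigma(q')\subset\sigma(q)$, since the sets of the family are closed. We also have $N(q')\supset N(q)$, and $N(q')$ is closed under taking subsets.

As $Q$ is compact and Hausdorff, there is a closed set $B\subset V$ with $H_0\subset\operatorname{int}B$. Replace $E_v$ by $E_v\cup B$. The family remains admissible by the definition of $V$. The induction hypothesis now applies to the closed set $H\setminus\operatorname{int}B$, on which $N_0$ does not occur.

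**(III)** *The interiors of the sets of an admissible family cannot cover $K$.*

Suppose that they do. A partition of unity subordinate to these interiors and $Q\setminus K$ gives continuous functions $\lambda_v:Q\to[0,1]$ with
$$\lambda_v=0\ \text{ outside }E_v,\qquad \sum_{v\in I}\lambda_v=1\ \text{ on }K.\tag{8}$$
Fix $i$, and consider the compact set
$$\Gamma_i=\{q=(w,\alpha)\in Q:\ \text{for every }j,\ q\in E_{(i,j)}\text{ or }\alpha_{ij}=R\}.$$

Let $q=(w,\alpha)\in\Gamma_i$. By (7), some local selection $\varphi:U\to2^{C_i}$ at $w$ guarantees a vector $b$ with $b_j<\alpha_{ij}$ whenever $q\in E_{(i,j)}$. Since $F_{ij}\le R-1$, we may replace each $b_j$ by $\min\{b_j,R-1\}$. The definition of $\Gamma_i$ then gives $b<\alpha_i$. Hence $\{(w',\alpha')\in Q:w'\in U,\ b<\alpha'_i\}$ is an open neighborhood of $q$.

By compactness, $\Gamma_i$ is covered by finitely many such sets $V_1,\dots,V_n$. The corresponding selections $\varphi_1,\dots,\varphi_n$ satisfy
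$$\varphi_s(w)\subset L_i(q):=\{u\in S_i(w):F_i(u,w)<\alpha_i\}\quad\text{for all }q=(w,\alpha)\in V_s.\tag{9}$$
Let $\rho_i,\pi_1,\dots,\pi_n$ be a partition of unity subordinate to $Q\setminus\Gamma_i,V_1,\dots,V_n$. Define
$$\Phi_i(q)=\rho_i(q)C_i+\sum_{s:\,\pi_s(q)>0}\pi_s(q)\varphi_s(w).$$
By Lemma 6, $\Phi_i:Q\to2^{C_i}$ has closed graph and nonempty convex values. The set $L_i(q)$ is convex by (H1) and (H2), so (9) yields
$$\rho_i(q)=0\quad\Longrightarrow\quad\Phi_i(q)\subset L_i(q).\tag{10}$$

Carry out this construction for both players. Let $h_{ij}(q)$ be the point of $[-R,R]$ nearest to
$$\alpha_{ij}+\rho_i(q)-\lambda_{(i,j)}(q).$$
The map $h=(h_{ij})$ is continuous. By Lemma 5, the map $q\mapsto\Phi_1(q)\times\Phi_2(q)\times\{h(q)\}$ has a fixed point $q=(w,\alpha)\in Q$.

Suppose that $\rho_i(q)>0$ for some $i$. Then $q\notin\Gamma_i$, so there is $j$ with $q\notin E_{(i,j)}$ and $\alpha_{ij}<R$. By (8), $\lambda_{(i,j)}(q)=0$. Therefore $h_{ij}(q)>\alpha_{ij}$, which is impossible at a fixed point.

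Hence $\rho_1(q)=\rho_2(q)=0$. By (10), $w\in\Omega$ and $F(w)<\alpha$. Since $F(w)$ is a limit value at $w$, we have $q\in K$. By (8), $\lambda_{(i,j)}(q)>0$ for some $(i,j)$. Also $\alpha_{ij}>F_{ij}(w_i,w)>-R$. Therefore $h_{ij}(q)<\alpha_{ij}$, which is again impossible. This proves (III).

If there were no $\xi$-solution, (I) would allow us to apply (II) with $H=K$, starting from the family of empty sets. The resulting family would contradict (III). $\square$

*Remark 9.* (i) Condition (H1) holds when $S$ and $T$ have closed graphs and nonempty convex values, since they are then local selections of themselves.

(ii) Let $m=1$, $S\equiv C$, and $T\equiv D$. By Lemma 7(i), condition (H3) with constant selections is Reny's better-reply security, written for minimization. Thus Theorem 8 contains the two-player, locally convex case of [7, Theorem 3.1].

(iii) If some $a'\in\Sigma_i(w)$ satisfies $a'<\gamma_i$, then $a=(a'+\gamma_i)/2$ meets the requirement of (H3), by Lemma 7(ii). Regularity therefore needs checking only where neither player can secure an improvement of all criteria at once.

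(iv) The proof does not use that $i$ takes only two values. It applies unchanged to any finite number of players.

**Corollary 10.** *Assume (H1), and let all the functions $F_{ij}(\cdot,w)$ be $\kappa$-convex for a single $\kappa\ge1$. Suppose that, whenever $w\in\Omega$ is not a $\xi$-solution and $\gamma$ is a limit value at $w$, there are $i$ and $a\in\Sigma_i(w)$ with $a\prec\gamma_i$. Then (H1)–(H3) hold, and (SVQEP) has a $\xi$-solution.*

*Proof.* Remark 3 gives (H2), and Lemma 7(iii) gives (H3). $\square$

In the next result, (a) is a vector form of payoff security [7], with set-valued selections. Condition (b) is a vector form of the weak reciprocal semicontinuity of Bagh and Jofré [21].

**Corollary 11.** *Assume (H1), (H2), and the following for every $w\in\Omega$:*

- *(a) $F_i(u,w)\in\Sigma_i(w)$ for all $i$ and $u\in S_i(w)$;*
- *(b) for each limit value $\gamma\ne F(w)$ at $w$, there are $i$ and $u\in S_i(w)$ with $F_i(u,w)\prec\gamma_i$;*
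- *(c) either $m=1$, or every $F_{ij}(\cdot,w)$ is semistrictly quasiconvex and upper semicontinuous along segments on $S_i(w)$.*

*Then (H3) holds, and (SVQEP) has a $\xi$-solution.*

*Proof.* Suppose that $w\in\Omega$ is not a $\xi$-solution, and let $\gamma$ be a limit value at $w$. There are $i$ and $u\in S_i(w)$ with $F_i(u,w)\prec\gamma_i$. This follows from (b) if $\gamma\ne F(w)$, and from the definition of a $\xi$-solution if $\gamma=F(w)$. The value $F_i(u,w)$ is secure by (a), and regular by Lemma 7(i) or (iv). $\square$

To compare with [6], consider two conditions on $f$ and $S$. In both, $w_\nu=(x_\nu,y_\nu)$ is any net in $W$ converging to $w=(x,y)$. Sequences may be used instead of nets when $C$ and $D$ are metrizable.

- (A) If $u_\nu\in S(w_\nu)$ and $u_\nu\to u$, then $f(u,y)\in f(u_\nu,y_\nu)+r_\nu-P$ for some $r_\nu\to0$.
- (B) If $u\in S(w)$, then $f(u,y)\in f(u_\nu,y_\nu)+r_\nu+P$ for some $u_\nu\in S(w_\nu)$ and $r_\nu\to0$.

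**Corollary 12.** *Let $S$ and $T$ have closed graphs and nonempty convex values. Assume (A), (B), and their counterparts for $g$ and $T$.*

- *(i) If all the maps $f(\cdot,y)$ and $g(x,\cdot)$ are $P$-quasiconvex, then (SVQEP) has a solution.*
- *(ii) If these maps are naturally $P$-quasiconvex, and some continuous linear functional $\ell$ is positive on $P\setminus\{0\}$, then (SVQEP) has an efficient solution.*
- *(iii) If $Z=\mathbb R^m$, $P=\mathbb R^m_+$, and the components of these maps are quasiconvex, semistrictly quasiconvex, and upper semicontinuous along segments, then (SVQEP) has an efficient solution.*

*Proof.* In case (i), let $\zeta(z)=\inf\{t:z\in tk_0-P\}$. This function is finite, continuous, sublinear, and nondecreasing with respect to $P$. It satisfies $\{\zeta\le t\}=tk_0-P$, and $\zeta(z)<\zeta(z')$ whenever $z'-z\in\operatorname{int}P$; see [18, 22]. In case (ii), let $\zeta=\ell$. In case (iii), let $\zeta$ be the identity.

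In each case put $\xi_j=\arctan\circ\,\zeta_j$. Then $\xi$ is a system of criteria, and every $\xi$-solution is a solution of the asserted kind. Conditions (H1), (H2), and Corollary 11(c) hold. It remains to check (a) and (b) of that corollary.

Each $\zeta_j$ is continuous, subadditive, and nondecreasing, and vanishes at $0$. Hence (A) and its counterpart make $F_{ij}$ lower semicontinuous on the closed set $\{(u,w):u\in S_i(w)\}$. Every limit value $\gamma$ at $w\in\Omega$ therefore satisfies $F(w)\le\gamma$. This gives (b), with $u=w_i$.

For (a), let $u\in S_i(w)$ and $\varepsilon>0$, and put
$$\varphi(w')=\{u'\in S_i(w'):F_i(u',w')\le F_i(u,w)+\varepsilon e\}.$$
This map has convex values and closed graph. For any $w_\nu\to w$, condition (B) or its counterpart provides $u_\nu\in S_i(w_\nu)$ with $\limsup_\nu F_{ij}(u_\nu,w_\nu)\le F_{ij}(u,w)$ for all $j$. So $\varphi(w_\nu)$ is eventually nonempty. Consequently $\varphi$ has nonempty values on an open neighborhood of $w$, where it is a local selection guaranteeing $F_i(u,w)+\varepsilon e$. $\square$

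*Remark 13.* Conditions (A) and (B) are hypotheses (2) and (3) of [6, Theorem 4], in the form in which the proof there applies them to deviations. With this reading, Corollary 12(i) contains that theorem. It omits the compactness of the images and the lower semicontinuity of $S$ and $T$, and it weakens proper quasiconvexity.

As printed, the two hypotheses in [6] refer only to feasible points, which is not enough. Take $C=D=[0,1]$, $Z=\mathbb R$, $P=\mathbb R_+$, $S\equiv C$, $T(x,y)=\{x\}$, and $g=0$. Let $f=-1$ on
$$\big(\{1\}\times[0,\tfrac12]\big)\cup\big(\{0\}\times(\tfrac12,1]\big),$$
and let $f=0$ elsewhere. Then $f(\cdot,y)$ is quasiconvex with finite range, and $f$ vanishes on the feasible set, which is the diagonal. The printed hypotheses hold, with $\bar x_n=y_n$ in the third. Yet the first player can improve at every feasible point.

The following example is covered by Theorem 8, although (A), (B), and the method of positive weights all fail.

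*Example 14.* Let $C=D=[0,1]$, $S\equiv C$, $T\equiv D$, $Z=\mathbb R^2$, and $P=\mathbb R^2_+$, and let $\xi$ be the identity. Put $\theta(y)=1+y(1-y)$ for rational $y$, and $\theta(y)=1$ otherwise. Define
$$f(x,y)=\theta(y)\left(\frac{(1-y)x}{1+x},\ \frac{y(1-x)}{2-x}\right),\qquad g(x,y)=(x+y-1)^2e.$$
By Remark 3, all criteria are $2$-convex in the player's own variable.

Every solution satisfies $x+y=1$. For $0<y<1$, the first component of $f(\cdot,y)$ is strictly increasing and the second is strictly decreasing. Hence the points $(x,1-x)$ with $0<x<1$ are efficient solutions. The endpoints $(0,1)$ and $(1,0)$ are solutions but are not efficient, because
$$f(1,1)=0\prec(0,\tfrac12)=f(0,1),\qquad f(0,0)=0\prec(\tfrac12,0)=f(1,0).$$

If $x+y\ne1$, the constant selection $1-x$ shows that $0\in\Sigma_2(x,y)$, and every limit value has $\gamma_2=g(x,y)>0$. At $(0,1)$ the map $f$ is continuous, so $\gamma_1=(0,\frac12)$. The constant selection $1$ shows that $0\in\Sigma_1(0,1)$. The point $(1,0)$ is treated symmetrically. Thus Corollary 10 applies.

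On the other hand, at $u=\frac12$, condition (A) fails for rational $y\in(0,1)$ and condition (B) fails for irrational $y$. The set of efficient solutions is not closed. Finally, for any positive weights, the weighted sum of the components of $f(\cdot,y)$ is strictly concave, so its minimizers lie in $\{0,1\}$. An equilibrium of the weighted game would then be an efficient solution with $x\in\{0,1\}$. Hence **no choice of positive weights gives a game with an equilibrium**.

*Example 15.* The word "regular" cannot be removed from (H3), even for continuous payoffs. With the same spaces, constraints, and $\xi$, let
$$f(x,y)=\big(\min\{x-y,0\},\ \min\{y-x,0\}\big),\qquad g(x,y)=(x-y)^2e.$$
The components of $f(\cdot,y)$ are monotone and those of $g(x,\cdot)$ are convex, so (H1) and (H2) hold. By continuity, every $F_i(u,w)$ is secure, and $F(w)$ is the only limit value at $w$. Thus (H3) holds if regularity is not required.

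An efficient solution would satisfy $x=y$. But $f(u,y)\prec0=f(y,y)$ for every $u\ne y$, so there is none.

## 4. Stability of (SVQEP)

Generalized Levitin–Polyak well-posedness, as studied in [6], makes the solution set compact. Example 14 shows that the hypotheses of Theorem 8 cannot yield that property for efficient solutions. They do yield stability of the solution set under perturbations of the payoffs. Related questions are treated in [23] for scalar discontinuous games and in [24] for ideal equilibria of continuous multicriteria games.

*Definition 16.* Fix $S$, $T$, and $\xi$, and let $\delta>0$. A *$\delta$-perturbation* of $(f,g)$ is a pair of maps $f',g':W\to Z$ such that
$$\|\xi(f'(w))-\xi(f(w))\|_\infty\le\delta,\qquad\|\xi(g'(w))-\xi(g(w))\|_\infty\le\delta\qquad(w\in W),$$
and such that the problem with payoffs $f',g'$ satisfies (H2) and (H3).

**Theorem 17.** *Assume (H1)–(H3), and let $O\subset W$ be an open set containing all $\xi$-solutions. Then there is $\delta>0$ such that every $\delta$-perturbation of $(f,g)$ has a $\xi$-solution in $O$.*

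*Proof.* We use the notation of the proof of Theorem 8, with $R$ chosen so that $|F_{ij}|\le R-2$. The same set $Q$ then serves for all $\delta$-perturbations with $\delta\le1$.

By (I), there is a pivot at every point of the closed set $K\setminus(O\times\mathbb R^I)$. By (II), this set is covered by the interiors of an admissible family $(E_v)$. Let
$$M=\{(w,\alpha)\in Q:w\notin O\}\setminus\bigcup_{v\in I}\operatorname{int}E_v.$$
Then $M$ is compact and disjoint from $K$. The compact sets
$$K_\delta=\{(w,\alpha)\in Q:\gamma\le\alpha+\delta e\text{ for some limit value }\gamma\text{ at }w\}$$
decrease to $K$ as $\delta\downarrow0$. Hence, for all small $\delta$,
$$K_\delta\cap M=\emptyset.\tag{11}$$

For each nonempty $J\subset I$, admissibility shows that the compact set $\bigcap_{v\in J}E_v$ is covered by the sets
$$\{(w,\alpha)\in Q:J\in N(w,\alpha-\delta e)\},\qquad\delta>0.$$
These sets are open by (5), and they increase as $\delta\downarrow0$. There are finitely many $J$, so for all small $\delta$,
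$$\sigma(w,\alpha)\in N(w,\alpha-\delta e)\quad\text{for all }(w,\alpha)\in Q.\tag{12}$$

Fix $\delta\in(0,1]$ satisfying (11) and (12). Take a $\delta$-perturbation, and mark the objects associated with it by primes. A local selection that guarantees $a$ for the original problem guarantees $a+\delta e$ for the perturbed one. Therefore $N(w,\alpha-\delta e)\subset N'(w,\alpha)$. By (12), the family $(E_v)$ is admissible for the perturbed problem.

If $\gamma'$ is a limit value of the perturbed problem at $w$, passing to a subnet produces a limit value $\gamma\le\gamma'+\delta e$ of the original problem at $w$. Thus $K'\subset K_\delta$. By (11), the closed set
$$H'=K'\setminus\bigcup_{v\in I}\operatorname{int}E_v$$
is contained in $O\times\mathbb R^I$.

Suppose that the perturbed problem has no $\xi$-solution in $O$. By (I), it has a pivot at every point of $H'$. By (II), the family $(E_v)$ can be enlarged to a family that is admissible for the perturbed problem and whose interiors cover $K'$. This contradicts (III). $\square$

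**Corollary 18.** *Assume (H1)–(H3), and let the topology of $W$ be given by a metric. Let $(f_n,g_n)$ be $\delta_n$-perturbations of $(f,g)$ with $\delta_n\to0$. Then the perturbed problems have $\xi$-solutions $w_n$ whose distance from the set of $\xi$-solutions of the original problem tends to zero. If that set is a single point $\bar w$, then $w_n\to\bar w$.*

*Proof.* All the solution sets are nonempty by Theorem 8. Let $d_n$ be the infimum of the distances between $\xi$-solutions of the $n$th problem and $\xi$-solutions of the original one. Theorem 17, applied to the open $\varepsilon$-neighborhood of the original solution set for each $\varepsilon>0$, gives $d_n\to0$. Choose a $\xi$-solution $w_n$ of the $n$th problem at distance less than $d_n+1/n$ from that set. $\square$
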